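\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BFS}{\mathcal{B}_{\mathrm{FS}}}
\newcommand{\BTR}{\mathcal{B}_{\mathrm{TR}}}
\newcommand{\KM}{\mathrm{(KM)}}
\newcommand{\LB}{\mathrm{(LB)}}

\title{A Short Proof of the Bias Bounds for Kaplan--Meier\\ Run-Length Estimators via Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the finite-sample bias bounds of Miyagawa and Ebihara for the Kaplan--Meier estimators of the average run length and the average detection delay. Their proof rests on an inequality of Stute for Kaplan--Meier integrals. Ours identifies the expected Kaplan--Meier curve with the survival function of the first uncensored record in the sample. Exchanging two identically distributed variables then shows that this record behaves like a single observation under independent censoring, and the bounds can be read off. The argument uses no martingales, no distribution theory of order statistics, and no continuity assumptions, so it applies directly in discrete time. We also shorten the proofs of the accompanying truncation bias bounds.
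\end{abstract}

\section{Introduction}
An evaluation metric is easier to trust when its guarantees can be checked from first principles. In quickest changepoint detection (QCD), the standard metrics are the average run length (ARL) to a false alarm and the average detection delay (ADD). Both are hard to estimate from recorded data, because many sequences end before the detector reacts.

\citet{ME} treat such sequences as right-censored and estimate both metrics by areas under Kaplan--Meier curves \citep{KM}, called the KM-ARL and the KM-ADD. Their main result, Thm.~4.1 of their paper, bounds the finite-sample bias of the KM-ARL with $N$ sequences and horizon $a$:
\begin{equation}\label{eq:ME}
 -\int_0^a t\,G(t)H(t)^{N-1}\,dF(t)\;\le\;\BFS(\hat\mu^\KM)\;\le\;\int_0^a a\,G(t)H(t)^{N-1}\,dF(t).
\end{equation}
Here $F$, $G$, and $H$ are the distribution functions of the detection time, the censoring time, and their minimum. The hypotheses are that censoring is independent, that $F$ and $G$ share no jump, and that $H$ is continuous. The proof applies twice an inequality of \citet{Stute}, whose lengthy derivation is left to that paper and to \citet{SW}.

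We prove \eqref{eq:ME} from the definition of the estimator. We show that, on average, the estimator behaves like \emph{one} observation whose censoring time $D_N$ is at least as large as the censoring time of the first sequence and the observed times of the other $N-1$. A detection at time $t$ is lost only if all $N$ of these independent times fall below $t$. This is the source of the factor $G(t)H(t)^{N-1}$.

This note contributes (1) an elementary proof of \eqref{eq:ME} and of its counterpart for the KM-ADD, in a sharper form and with independent censoring as the only one of the three hypotheses; (2) a proof of Stute's inequality as a by-product; and (3) a proof of the truncation bias bounds in a few lines.

\section{Related Work}\label{sec:related}
The closest earlier result is Cor.~1.1 of \citet{Stute}. In the form quoted by \citet[Lem.~B.2]{ME}, it says that the Kaplan--Meier distribution function $\hat F$ satisfies
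\begin{equation}\label{eq:stute}
 -\int\varphi\,GH^{N-1}\,dF\;\le\;\E\int\varphi\,d\hat F-\int\varphi\,dF\;\le\;0
\end{equation}
for $F$-integrable $\varphi\ge0$. It builds on the analysis of Kaplan--Meier weights through order statistics and their concomitants in \citet{SW}. Earlier, \citet{Gill} used counting-process martingales to obtain $-FH^N\le\E\hat F-F\le0$. \citet{Mauro} proved the right half of \eqref{eq:stute} combinatorially for continuous distributions, and \citet{Zhou} obtained a left half with $H^N$ in place of $GH^{N-1}$. Bounds with $H^N$ do not vanish in the absence of censoring, so they do not imply \eqref{eq:ME}.

Our first step combines two classical ideas. One is the redistribution to the right of \citet{Efron}, in which a censored observation passes its mass equally to the larger ones. \citet{TMH} use a randomized version for imputation, and \citet{Tichy} gives a recent recursive formulation. The other is the independence of record events in a random permutation \citep{Renyi}. What we add is the auxiliary censoring time $D_N$ and the exchange argument that makes it independent of the detection time. We know of no earlier use of this construction. Our contribution is the proof: under the hypotheses of \citet{ME}, even our sharper bound can be deduced from \eqref{eq:stute}.

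\section{Kaplan--Meier ARL \& ADD}\label{sec:setup}
We describe a general censored sample and then specialize it to the two QCD metrics.

\paragraph{Definitions.}
Let $(\tau_i,C_i)$, $i=1,\dots,N$, be i.i.d.\ copies of a pair $(\tau,C)$, where $\tau\in[0,\infty]$ is a detection time and $C\in(-\infty,\infty]$ is a censoring time. \emph{Independent censoring} means that $\tau$ and $C$ are independent. We observe
\[
 Z_i:=\min\{\tau_i,C_i\},\qquad \delta_i:=\one(\tau_i\le C_i),
\]
and call observation $i$ \emph{uncensored} if $\delta_i=1$. Let $F$, $G$, and $H$ be the distribution functions of $\tau_i$, $C_i$, and $Z_i$. Put $S:=1-F$, $G(t-):=P(C_i<t)$, and $H(t-):=P(Z_i<t)$. Integrals against $dF$ include their endpoints.

Let $t_1<\dots<t_m$ be the distinct finite uncensored values in the sample. The Kaplan--Meier estimator is
\[
 \hat S(t):=1-\hat F(t):=\prod_{j:\,t_j\le t}\Bigl(1-\frac{d_j}{n_j}\Bigr),\qquad
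 d_j:=|\{i:Z_i=t_j,\ \delta_i=1\}|,\quad n_j:=|\{i:Z_i\ge t_j\}|.
\]
If $F$ and $G$ share no jump, then $P(\tau=C<\infty)=0$ and the tie convention in $\delta_i$ is immaterial.

\paragraph{Key ideas from records.}
Read the observations in order while holding one of them. Start with the first. As long as the one in hand is censored, trade it for the next one with a larger value. This procedure stops at the first uncensored record, if there is one, and averaging it over the order of the sample gives $\hat F$. At each trade, the old and the new detection time are both known only to exceed the old censoring time. They are therefore interchangeable, and in distribution the trade merely postpones censoring. App.~\ref{app:main} makes this precise.

\paragraph{KM-ARL.}
Consider $N$ i.i.d.\ sequences with changepoints $\nu_i$ and finite lengths $T_i$. Let $\tau_i$ be the time at which the online detector would raise an alarm if sequence $i$ continued forever without a change, and let $C_i:=\min\{\nu_i,T_i\}$.\footnote{In discrete time, if frame $\nu_i$ is already post-change, the last time at which a false alarm is observable is $\min\{\nu_i-1,T_i\}$, and this should serve as $C_i$. Nothing below depends on the particular form of $C_i$.} The ARL is $\mu_\infty:=\E\tau$. For a fixed horizon $a\ge0$, the KM-ARL and its population value are
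\[
 \hat\mu^\KM:=\int_0^a\hat S(t)\,dt,\qquad \mu^\KM:=\int_0^aS(t)\,dt=\E\min\{\tau,a\}.
\]

\paragraph{KM-ADD.}
Here the detector runs on the untruncated sequence with its change, and $\Delta\tau_i$ is its alarm time minus $\nu_i$. Only the $N''$ sequences with $\nu_i<\infty$ and $\Delta\tau_i\ge0$ are retained, with censoring times $\Delta T_i:=T_i-\nu_i$. The law of $(\Delta\tau,\Delta T)$ is always taken conditionally on retention, and a superscript ADD marks the objects above for this pair. The ADD is $M_\infty:=\E\Delta\tau$. For a fixed horizon $b\ge0$, put
\[
 \hat M^\KM:=\int_0^b\hat S^{\mathrm{ADD}}(t)\,dt,\qquad M^\KM:=\int_0^bS^{\mathrm{ADD}}(t)\,dt.
\]

\section{Bias Analysis}\label{sec:bias}
As in \citet{ME}, the bias splits into a finite-sample part and a truncation part:
\[
 \BFS(\hat\mu^\KM):=\E\hat\mu^\KM-\mu^\KM,\qquad \BTR(\hat\mu^\KM):=\mu^\KM-\mu_\infty.
\]
The definitions for $\hat M^\KM$ are analogous. Whenever a truncation bias appears, $\mu_\infty$ or $M_\infty$ is assumed finite. Our four theorems carry the same numbers as theirs.

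\paragraph{Finite-sample bias.}
The main theorem allows arbitrary distributions, including discrete ones.

\begin{theorem}[Finite-sample bias of KM-ARL]\label{thm:main}
Under independent censoring, for all $N\ge1$ and $a\in[0,\infty)$,
\begin{equation}\label{eq:main}
 0\;\le\;\BFS(\hat\mu^\KM)\;\le\;\int_0^a(a-t)\,G(t-)\,H(t-)^{N-1}\,dF(t).
\end{equation}
In particular, \eqref{eq:ME} holds.
\end{theorem}

The proof is in App.~\ref{app:main}. The same result applies to the retained sequences, as shown in App.~\ref{app:add}.

\begin{theorem}[Finite-sample bias of KM-ADD]\label{thm:add}
Suppose that $\Delta\tau$ and $\Delta T$ are independent. Conditionally on any value of $N''\ge1$, for all $b\in[0,\infty)$,
\[
 0\;\le\;\BFS(\hat M^\KM)\;\le\;\int_0^b(b-t)\,G^{\mathrm{ADD}}(t-)\,H^{\mathrm{ADD}}(t-)^{N''-1}\,dF^{\mathrm{ADD}}(t).
\]
\end{theorem}

\paragraph{Truncation bias.}
The conventional estimators, called LB-ARL and LB-ADD by \citet{ME}, discard sequences that end before an alarm. Their population values are
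\[
 \mu^\LB:=\E[\tau\mid\tau\le T],\qquad M^\LB:=\E[\Delta\tau\mid\Delta\tau\le\Delta T].
\]
In the first formula, $T$ is the length of a change-free sequence, which is independent of $\tau$ in their model. The next two theorems are proved in App.~\ref{app:trunc}.

\begin{theorem}[Truncation bias of KM-ARL]\label{thm:trunc}
If $a$ is the essential supremum of $T$ and $P(\tau\le T)>0$, then
$\mu^\LB-\mu_\infty\le\BTR(\hat\mu^\KM)\le0$.
\end{theorem}

\begin{theorem}[Truncation bias of KM-ADD]\label{thm:truncadd}
If $\Delta\tau$ and $\Delta T$ are independent, $b$ is the essential supremum of $\Delta T$, and $P(\Delta\tau\le\Delta T)>0$, then
$M^\LB-M_\infty\le\BTR(\hat M^\KM)\le0$.
\end{theorem}

\paragraph{Total estimation bias.}
Let $t_F:=\inf\{t\ge0:F(t)=1\}$, and define $t_H$ likewise. By \eqref{eq:main}, the finite-sample bias is at most $aH(a-)^{N-1}$, which is exponentially small if $H(a-)<1$. It also tends to zero for every finite $a\le t_H$, by dominated convergence: $H(t-)<1$ for $0\le t<a$, and the integrand vanishes at $t=a$. The truncation bias $-\int_a^\infty S(t)\,dt$ is zero for $a\ge t_F$. Hence \emph{the KM-ARL with $a=t_F$ is asymptotically unbiased whenever $t_F=t_H<\infty$}, and the same holds for the KM-ADD. \citet{ME} state this conclusion under the condition $t_F<t_H$. Since $H\ge F$ forces $t_H\le t_F$, that condition should be replaced by equality.

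\section{Example}
A small case with ties can be checked by hand. Let $N=2$ and $a=3$, and let $\tau$ and $C$ be independent and uniform on $\{1,2\}$. The observation $(Z_i,\delta_i)$ equals $(1,1)$, $(1,0)$, or $(2,1)$ with probabilities $\frac12$, $\frac14$, and $\frac14$. The estimate $\hat S(t)$ is unbiased for $t<2$. For $t\ge2$ we have $S(t)=0$, whereas $\hat S(t)$ equals $1$ if both observations are $(1,0)$, equals $\frac12$ if they are $(1,0)$ and $(1,1)$ in either order, and equals $0$ otherwise. Thus
\[
 \BFS(\hat\mu^\KM)=\tfrac1{16}+\tfrac14\cdot\tfrac12=\tfrac3{16}.
\]
The right side of \eqref{eq:main} is $(3-2)\cdot\frac12\cdot\frac34\cdot\frac12=\frac3{16}$, so the upper bound is attained.

\section{Discussion, Limitations, and Future Work}
\paragraph{Other Kaplan--Meier integrals.}
Eq.~\eqref{eq:exact} in the proof says that the mean of the random measure $d\hat F$ on $[0,\infty)$ is $P(D_N\ge t)\,dF(t)$. Together with \eqref{eq:tail}, this proves \eqref{eq:stute} for arbitrary $F$ and $G$.

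\paragraph{Data-dependent horizons.}
The horizon in Thm.~\ref{thm:main}, as in \eqref{eq:ME}, is deterministic. Taking $a=\max_iZ_i$, as is common in practice, defines a different estimator, which the theorem does not cover.

\paragraph{Dependent censoring.}
The exchange argument needs the two detection times to have the same law given the censoring times. A quantitative version under weak dependence would be useful for the KM-ADD, where both the delay and the censoring time may depend on the changepoint.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Call observation $k$ a \emph{record} if $Z_k>Z_i$ for all $i<k$. In particular, the first observation is a record. Let $R$ be the value of the first uncensored record, with $R:=\infty$ if there is none.

\begin{proof}
\emph{Step 1: $\E\hat S(s)=P(R>s)$ for every $s\in[0,\infty)$.}
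Condition on the unordered sample of pairs $(Z_i,\delta_i)$, regarding equal pairs as distinct objects. Their order is then uniformly random. Let $A_j$ be the event that some uncensored record has value $t_j$. This happens exactly when the first of the $n_j$ observations with value at least $t_j$ is one of the $d_j$ uncensored ones at $t_j$. So $A_j$ has probability $d_j/n_j$, whatever the relative order of the other $n_j-d_j$ of them. That relative order determines $A_{j+1},\dots,A_m$, so the events $A_j$ are independent. Record values increase, hence $R>s$ means that no $A_j$ with $t_j\le s$ occurs. This has conditional probability $\prod_{t_j\le s}(1-d_j/n_j)=\hat S(s)$. Now take expectations.

\medskip\noindent
\emph{Step 2: $R$ is determined by a single pair.}
Set $(Y_1,D_1):=(\tau_1,C_1)$, and for $k=2,\dots,N$ set
\[
 Y_k:=\begin{cases}\tau_k&\text{if }\min\{Y_{k-1},Z_k\}>D_{k-1},\\ Y_{k-1}&\text{otherwise,}\end{cases}
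 \qquad
 D_k:=\begin{cases}C_k&\text{if }Z_k>D_{k-1},\\ D_{k-1}&\text{otherwise.}\end{cases}
\]
Since $C_k\ge Z_k$, in both cases
\begin{equation}\label{eq:mono}
 D_k\ge\max\{D_{k-1},Z_k\}.
\end{equation}
Up to and including the first uncensored record, $(Y_k,D_k)$ is the pair $(\tau_r,C_r)$ of the latest record $r\le k$. Indeed, if $(Y_{k-1},D_{k-1})$ is the pair of the latest record before $k$ and that record is censored, then $Y_{k-1}>D_{k-1}=\max_{i<k}Z_i$. So both coordinates are replaced if $k$ is a record, and neither is replaced otherwise. At the first uncensored record we have $Y_k\le D_k$, and by \eqref{eq:mono} the first coordinate never changes again. Therefore
\begin{equation}\label{eq:R}
 R=Y_N\ \text{ if }Y_N\le D_N,\qquad R=\infty\ \text{ if }Y_N>D_N.
\end{equation}

\medskip\noindent
\emph{Step 3: $Y_k$ is distributed as $\tau$ and is independent of $D_k$.}
For $k=1$ this is independent censoring. Suppose it holds for $k-1$. The pair $(Y_{k-1},D_{k-1})$ depends only on the first $k-1$ pairs $(\tau_i,C_i)$. So $Y_{k-1},\tau_k,D_{k-1},C_k$ are mutually independent, and the first two have the same law. Exchange $Y_{k-1}$ and $\tau_k$ on the event
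\[
 \min\{Y_{k-1},\tau_k,C_k\}>D_{k-1},
\]
and do nothing elsewhere. The event is symmetric in these two variables, so the operation preserves the joint law of all four. It turns $Y_{k-1}$ into $Y_k$. It leaves $D_k$ unchanged, because on this event $D_k=C_k$ both before and after the exchange. Hence $(Y_k,D_k)$ has the same law as $(Y_{k-1},D_k)$. Finally, $D_k$ is a function of $(\tau_k,D_{k-1},C_k)$ and so is independent of $Y_{k-1}$. This completes the induction.

\medskip\noindent
\emph{Step 4: the bounds.}
By Step~1, \eqref{eq:R}, and Step~3,
\begin{equation}\label{eq:exact}
 \E\hat S(s)-S(s)=P(Y_N\le s)-P(R\le s)=P(D_N<Y_N\le s)=\int_0^sP(D_N<t)\,dF(t).
\end{equation}
By \eqref{eq:mono}, $D_N\ge\max\{C_1,Z_2,\dots,Z_N\}$. These $N$ variables are independent, so
\begin{equation}\label{eq:tail}
 0\le P(D_N<t)\le G(t-)\,H(t-)^{N-1}.
\end{equation}
Integrating \eqref{eq:exact} over $s\in[0,a]$ gives
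\[
 \BFS(\hat\mu^\KM)=\int_0^a(a-t)\,P(D_N<t)\,dF(t),
\]
and \eqref{eq:tail} yields \eqref{eq:main}. This implies \eqref{eq:ME}, because the lower bound there is non-positive, and $0\le a-t\le a$, $G(t-)\le G(t)$, and $H(t-)\le H(t)$ on $[0,a]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:add}}\label{app:add}
\begin{proof}
Whether a sequence is retained depends on that sequence alone. Given the set of retained indices, the retained pairs $(\Delta\tau_i,\Delta T_i)$ are therefore i.i.d.\ with the conditional law of Sec.~\ref{sec:setup}, whose coordinates are independent by hypothesis. App.~\ref{app:main} applies to this sample with $N''$ and $b$ in place of $N$ and $a$. The resulting bounds depend on the retained set only through its size $N''$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:trunc} and \ref{thm:truncadd}}\label{app:trunc}
\begin{proof}
First, $\mu^\KM=\E\min\{\tau,a\}\le\mu_\infty$. Next, fix a real $c\le a$ with $P(\tau\le c)>0$. The mean $\E\min\{\tau,c\}$ is a weighted average of $\E[\tau\mid\tau\le c]$ and $c$, and the former is at most the latter. Hence
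\[
 \E[\tau\mid\tau\le c]\le\E\min\{\tau,c\}\le\mu^\KM.
\]
Thus $\E[\tau\one(\tau\le c)]\le\mu^\KM P(\tau\le c)$, which also holds when $P(\tau\le c)=0$. Since $T\le a$ almost surely and $T$ is independent of $\tau$, we may integrate over $c$ with respect to the law of $T$. Dividing by $P(\tau\le T)$ gives $\mu^\LB\le\mu^\KM$, and Thm.~\ref{thm:trunc} follows. The same argument with $(\Delta\tau,\Delta T,b)$ in place of $(\tau,T,a)$ proves Thm.~\ref{thm:truncadd}.
\end{proof}

\end{document}
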